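# Non-Hermitian Tensor Programs: Jacobian Eigenvalues for Weights with a Regular Density

Claude

*Autonomous unpublished manuscript*

## Abstract

The Free Independence Principle says that the weights of a wide network are asymptotically free from diagonal matrices of its own activations. It determines the singular value distribution of a Jacobian, but not its eigenvalue distribution. We prove the non-Hermitian counterpart. Let the weights be independent and centered with variance $1/n$. Assume that, after normalization, they have $2+\gamma$ moments and an $L^1$-Hölder density, as Gaussian, uniform and truncated Gaussian weights do. Let an arbitrary computation use $o(n/\log n)$ products with the weight matrices and their transposes, and output real diagonal matrices with bounded empirical moments. Then the eigenvalue distribution of any fixed real polynomial in all these matrices is asymptotically the Brown measure of the corresponding free model. The computation may also add a term of rank $o(n/\log n)$ and polynomial norm. Complex and block polynomials are allowed under a spectral condition on their weight-free part. In this generality the statement fails with $n$ products, and for random sign weights it fails with one product.

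## 1 Introduction

A Tensor Program describes a neural computation as a sequence of matrix–vector products and coordinatewise maps. Yang [28] used this language to rederive the semicircle and Marchenko–Pastur laws and to prove the Free Independence Principle. Golikov and Yang [13] extended these results to non-Gaussian weights. All of these statements concern moments, and hence Hermitian spectra.

A recurrent or weight-tied network, however, is linearized by a non-symmetric Jacobian. Its complex eigenvalues give the local growth rates and frequencies of the dynamics. In the theory of random networks [26, 1], they are usually computed as if the activations were independent of the weights. Freeness does not justify this step, because moments do not determine non-Hermitian spectra. The cyclic shift has all its eigenvalues on the unit circle, and deleting one entry moves all of them to zero. Can the dependence of the activations on the weights have a similar effect?

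We prove that it cannot, provided the weights have a mildly regular density and the weight-free part of the Jacobian has, for instance, real spectrum. The result allows transposes, weight sharing, normalization layers and training updates. As long as the activation derivatives keep bounded empirical moments, it allows programs with $o(n/\log n)$ lines, with no assumption of stability.

The proof rests on two observations. First, a program cannot see a change of the weights that annihilates every vector it multiplied by them. For a regular density, a tiny change of this kind also leaves the law of the weights almost unchanged. This replaces Gaussian conditioning. Second, these invisible changes are rich enough to remove the small singular values that obstruct the computation of the spectrum.

## 2 Setup

Let $W^1,\dots,W^p$ be $n\times n$ matrices. A *letter* $a$ is one of $1,\dots,p,1^*,\dots,p^*$, with $a^{**}=a$ and $W^{a^*}=(W^a)^\top$. Starting from initial vectors and scalars, a Tensor Program computes

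$$g^m=W^{a_m}x^m,\qquad c^m=\frac1n\sum_\alpha x^m_\alpha,\qquad x^m_\alpha=\phi^m(g^1_\alpha,\dots,g^{m-1}_\alpha,c^1,\dots,c^{m-1}).\tag{1}$$

Given $d_1,\dots,d_n\in\mathbb R^q$, write $D=(D_1,\dots,D_q)$ for the diagonal matrices formed by their coordinates. Write $\nu_n=\frac1n\sum_\alpha\delta_{d_\alpha}$.

**Hermitian Tensor Programs.** A function is *polynomially smooth* if it is smooth and all its derivatives, including itself, are polynomially bounded.

**Setup 1.** *Fix a program (1) with polynomially smooth nonlinearities and constant initial scalars. Its initial vectors are independent of the weights and have iid jointly Gaussian coordinates. The matrices $\sqrt nW^i$ are independent, with iid entries from fixed laws of mean zero, variance one and all moments finite. Let $d_\alpha$ be a fixed polynomially smooth function of the $g^m_\alpha$ and the $c^m$.*

**Theorem 1** ([13, Theorem 2])**.** *In Setup 1, $\nu_n$ converges in probability, weakly and in every moment, to a deterministic law $\nu$ that does not depend on the laws of the weights.*

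**Non-Hermitian Tensor Programs.** Let $P$ be an $s\times s$ matrix of noncommutative polynomials, with complex coefficients, in the $W^a$ and the $D_j$. Its *weight-free part* is $P_0(d)=P(0,d)\in M_s(\mathbb C)$.

Let $\nu$ be a law on $\mathbb R^q$ with all moments. The *free model* $\mathsf P$ is obtained by evaluating $P$ over a tracial von Neumann algebra $(\mathcal M,\tau)$. The weights become $*$-free standard circular elements. The diagonals become a commuting self-adjoint tuple $\mathsf d$ of law $\nu$, free from the circular elements. The *Brown measure* $\mu_{P,\nu}$ is the probability measure determined by

$$\int\log|z-\lambda|\,d\mu_{P,\nu}(\lambda)=U_\nu(z):=\tfrac1s(\operatorname{Tr}\otimes\tau)\log|z-\mathsf P|;\tag{2}$$

see [15]. For a matrix $J$, let $\mu_J$ be the empirical law of its eigenvalues.

**Definition 1.** *A computation with $M$ products starts from a random seed independent of the weights. For $m=1,\dots,M$, it chooses a letter $a_m$ and a vector $x^m\in\mathbb R^n$ as Borel functions of the seed and the earlier answers. It then receives the answer $W^{a_m}x^m$. Its outputs are Borel functions of the seed and all the answers.*

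Every program (1) is such a computation, even with discontinuous nonlinearities.

**Setup 2.** *Fix $P$, constants $\gamma\in(0,1]$ and $\kappa\ge1$, and integers $1\le M=o(n/\log n)$. Suppose the following for large $n$.*

1. *The entries of the $\sqrt nW^i$ are real and independent, with laws that may depend on $n$. Each entry $\xi$ has mean zero, variance one and $\mathbb E|\xi|^{2+\gamma}\le\kappa$. It has a density $\rho$ with $\|\rho(\cdot+t)-\rho\|_{L^1}\le n^\kappa|t|^\gamma$ for all $t$.*
2. *A computation with at most $M$ products outputs $d_1,\dots,d_n\in\mathbb R^q$, real $n\times n$ matrices $\Delta^1,\dots,\Delta^p$, and a complex $sn\times sn$ matrix $R$.*
3. *Every moment of $\nu_n$ is bounded in probability.*
4. *With probability tending to one, $\|\Delta^i\|_F\le n^{1/2-\gamma}$, $\operatorname{rank}R\le M$ and $\|R\|\le n^\kappa$.*
5. *The eigenvalues of all $P_0(d_\alpha)$ lie in a fixed set $\Sigma$. This set is either $\mathbb R$, or a compact set of zero area with connected complement.*

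**Theorem 2** (Ours)**.** *In Setup 2, let $J=P(W+\Delta,D)+R$. For every continuous compactly supported $f$,*

$$\int f\,d\mu_J-\int f\,d\mu_{P,\nu_n}\xrightarrow{\text{prob.}}0.\tag{3}$$

*If $\nu_n$ converges weakly in probability to a deterministic $\nu$, then $\mu_J$ converges weakly in probability to $\mu_{P,\nu}$.*

Condition 5 is automatic when $s=1$ and $P$ has real coefficients. The regularity in condition 1 holds for every fixed density of bounded variation, so all five initializations tested in [13] are covered. It also holds for any law after adding uniform noise of size $n^{-100}$.

**On the assumptions.** The following result, proved in Appendix D, shows that the bound on $M$ is optimal up to the logarithm. It also shows that neither the density assumption nor condition 5 can simply be removed.

**Theorem 3** (Ours)**.** *For a suitable $P$ and a suitable computation, (3) fails under each one of these changes to Setup 2:*

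- *(a) the weights are Gaussian and $n$ products are allowed, with $\operatorname{rank}R$ still $o(n/\log n)$;*
- *(b) the normalized weights are uniform signs and one product is allowed;*
- *(c) condition 5 is dropped and no product is allowed.*

## 3 Applications

**Free Independence Principle for eigenvalues.** Theorems 1 and 2 give the following at once.

**Corollary 1.** *Consider Setup 1 with densities satisfying condition 1. For every real scalar polynomial $P$, the eigenvalue distribution of $P(W,D)$ converges weakly in probability to $\mu_{P,\nu}$. This limit does not depend on the laws of the weights.*

**Jacobians.** Differentiate $s$ vectors of a program with respect to additive perturbations of $s$ earlier vectors. The chain rule writes this Jacobian as a sum over paths through the program.

Paths that avoid the scalars give a real block polynomial $P(W,D)$, where $d_\alpha$ lists partial derivatives of the nonlinearities. Each remaining path gives a matrix of rank at most one. It is computable with boundedly many further products, and has polynomial norm with high probability.

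**Corollary 2.** *Under the assumptions of Corollary 1, suppose that $s=1$ or that $P_0$ is triangular. Then the eigenvalue distribution of the Jacobian converges weakly in probability to $\mu_{P,\nu}$.*

The case $s=1$ includes smooth residual blocks, GRUs and weight-tied stacks, with or without regularized layer normalization. For a standard LSTM, $s=2$ and $P_0$ is triangular, because the hidden state enters the gates only through the weights.

**A circular law along the trajectory.**

**Corollary 3.** *Let $W$ satisfy condition 1, and let $h_{t+1}=W\phi(h_t)+b_t$, with $(h_0,b_0,b_1,\dots)$ independent of $W$. Let $\phi$ be Lipschitz, and fix a bounded Borel version of $\phi'$. Take any deterministic time $t=o(n/\log n)$, and let $\nu_n$ be the empirical law of $\phi'(h_t)$. Then (3) holds for $J=W\operatorname{diag}\phi'(h_t)$.*

*The measure $\mu_{P,\nu_n}$ is radial and is supported in the disc of radius $u_*=(\int x^2d\nu_n)^{1/2}$. For $0<u<u_*$, the mass $F\in(0,1)$ of the disc of radius $u$ solves*

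$$\int\frac{x^2}{u^2+(1-F)x^2}\,d\nu_n(x)=1.$$

The formula is the Haagerup–Larsen formula [14] for a circular element times a free self-adjoint element. The corollary includes ReLU networks and networks in the chaotic phase.

**Trained networks.** Forward and backward passes are computations in the sense of Definition 1. A low-rank weight update, such as that of SGD, changes $P(W,D)$ by a matrix of comparable rank. That matrix can be computed with proportionally many extra products and absorbed into $R$. An entrywise optimizer that moves each weight by $O(1/n)$ per step has $\|\Delta^i\|_F=O(t)$ after $t$ steps. Theorem 2 therefore applies after training whenever the product budget and conditions 3–5 are met.

## 4 Proof of Theorem 2

Constants $C$ may change from line to line and do not depend on $n$. For complex weights, the letter $a^*$ still denotes the plain transpose.

**Limitations of earlier techniques.** The interpolation in [13] controls smooth averages, whereas (2) has a logarithmic singularity. The usual remedy is a lower bound on the least singular value of $z-J$ at a fixed $z$ [27]. No such bound holds here. With one product, a computation can output $R=(z\mathbf 1-W\mathbf 1)\mathbf 1^\top/n$, which makes $z$ an exact eigenvalue of $W+R$. Moreover, the independence behind Gaussian conditioning characterizes Gaussian entries [12].

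**Our proof.** We estimate the determinant directly, for most $z$. Put

$$h_n(z)=\frac1{sn}\log|\det(z-J)|-U_{\nu_n}(z).$$

**Proposition 1.** *For every disc $\Omega$ and every $\varepsilon>0$, $\int_\Omega\mathbb P(|h_n(z)|>\varepsilon)\,d^2z\to0$.*

This implies (3). The functions $z\mapsto\log\frac{|z-\lambda|}{1+|\lambda|}$ are bounded in $L^2(\Omega)$ uniformly in $\lambda$. Hence $h_n$ is a constant plus a function of bounded $L^2(\Omega)$ norm. If $|h_n|\le1$ on half of $\Omega$, that constant is bounded too. Proposition 1 therefore gives $\|h_n\|_{L^1(\Omega)}\to0$ in probability. For smooth $f$, the left side of (3) is $\frac1{2\pi}\int h_n\nabla^2f$. Continuous $f$ follow by approximation.

**Linearization.** Write $P=u^\top(I-N)^{-1}v$, where $u,v$ are constant matrices and $N$ is strictly upper triangular and linear in the variables. For a monomial, place its factors on the superdiagonal of $N$. For general $P$, take direct sums. Now write

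$$\begin{pmatrix}z&u^\top\\v&I-N\end{pmatrix}=A-T(W),\qquad A=\bigoplus_\alpha A(z,d_\alpha),\qquad T(W)=\sum_aC_a\otimes W^a .$$

Here $A(z,d)\in M_r(\mathbb C)$ is affine in $(z,d)$, and the $C_a\in M_r(\mathbb C)$ are constant. With $\hat R=R\oplus0$, Schur complements give, for any weights,

$$\det(z-P(W,D)-R)=\det(A-T(W)-\hat R).\tag{4}$$

Also $\det A(z,d)=\det(z-P_0(d))$. For $z\notin\Sigma$, Cramer's rule shows that $B_\alpha=A(z,d_\alpha)^{-1}$ satisfies

$$\|B_\alpha\|\le C(1+|z|+|d_\alpha|)^C\operatorname{dist}(z,\Sigma)^{-s}.\tag{5}$$

For any block diagonal $B=\bigoplus_\alpha B_\alpha$, let $\beta_B$ be the empirical law of its blocks, and set

$$L(B,W)=\begin{pmatrix}I&B\\T(W)&I\end{pmatrix},\qquad\det L(B,W)=\det(I-BT(W)).$$

For a matrix $L$, define

$$N_\eta(L)=\operatorname{Tr}\frac{\eta^2}{\eta^2+L^*L},\qquad\ell_\eta(L)=\tfrac12\operatorname{Tr}\log(\eta^2+L^*L).$$

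Let $\mathsf N_\eta(\beta)$ and $\mathsf l_\eta(\beta)$ be the same quantities, computed with $\operatorname{Tr}\otimes\tau$, for the free model $\mathsf L$ whose block $\mathsf B$ has law $\beta$. The Fuglede–Kadison determinant is multiplicative and factors over triangular blocks [15]. Hence, if $\beta$ is the law of $A(z,\mathsf d)^{-1}$,

$$sU_\nu(z)=\int\log|\det A(z,d)|\,d\nu(d)+\mathsf l_0(\beta).\tag{6}$$

**Five lemmas.** The first two are Hermitian estimates, proved in Appendix A.

**Lemma 1.** *There are $C,\theta>0$ such that, for every law $\beta$ with a finite second moment and every $\eta>0$,*

$$\mathsf N_\eta(\beta)+|\mathsf l_\eta(\beta)-\mathsf l_0(\beta)|\le C\eta^\theta\Big(1+\int\|B\|\,d\beta\Big).$$

*Moreover, $\mathsf l_0$ is weakly continuous on sets of laws with bounded second moment.*

By (5), (6) and this continuity, $\nu_n\to\nu$ implies $U_{\nu_n}(z)\to U_\nu(z)$ in probability for $z\notin\Sigma$. So the second statement of Theorem 2 also follows from Proposition 1.

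**Lemma 2.** *Let $\eta=n^{-\gamma/24}$. With probability tending to one, the following holds simultaneously for all block diagonal $B$ with $\|B\|\le n$ and all real $\Delta$ with $\|\Delta^i\|_F\le n^{1/2-\gamma}$. The matrix $L=L(B,W+\Delta)$ satisfies*

$$|N_\eta(L)-n\mathsf N_\eta(\beta_B)|+|\ell_\eta(L)-n\mathsf l_\eta(\beta_B)|\le n^{1-\gamma/20}.$$

The next lemma is deterministic and is the main step. It is proved in Appendix B. We write $B1_{S^c}$ for $B$ with the blocks indexed by $S$ set to zero.

**Lemma 3.** *There is a constant $C$, depending only on $(C_a)$, with the following property. Let $n\ge2$ and $k\ge1$. Let $B$ be block diagonal and $W$ real, with $\|B\|,\|W^i\|\le n^2$. Suppose that for every $S\subset[n]$, the matrix $L(B1_{S^c},W)$ has at most $k$ singular values below $n^{-2}$. Then for every subspace $\mathcal Y\subset\mathbb R^n$ of dimension at most $k$, there are complex weights $W'$ with*

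$$W'^a\mathcal Y=0\ \text{ for all }a,\qquad\operatorname{rank}(W'^i-W^i)\le Ck,\qquad\|W'^i\|,\ \|L(B,W')^{-1}\|\le n^C.$$

Let $\mathcal X=\operatorname{span}(x^1,\dots,x^M)$, and let $\Pi^\perp$ be the orthogonal projection onto $\mathcal X^\perp$. The last two lemmas are proved in Appendix C.

**Lemma 4.** *Let $C_1=6+(\kappa+3)/\gamma$. Fix the seed and real matrices $Z^i$ with $\|Z^i\|\le n^2$. The weights $\tilde W^i=W^i+n^{-C_1}\Pi^\perp Z^i\Pi^\perp$ produce the same answers and outputs as $W$. The laws of $\tilde W$ and $W$ are within $C/n$ in total variation.*

**Lemma 5.** *Let $g_n=\tilde p_n/p_n$ be ratios of monic polynomials of degree $sn$. Suppose the zeros $\lambda$ of $p_n$ lie in $\Sigma$ and satisfy $\frac1n\sum|\lambda|^2\le K$. Suppose also that, for some $\varepsilon_n\to0$,*

$$\tfrac1n\log|g_n(z)|\le\varepsilon_n\big(1+\log(1+|z|)+\log^+\operatorname{dist}(z,\Sigma)^{-1}\big).$$

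*Then $\frac1n\log|g_n|\to0$ in $L^1_{\rm loc}(\mathbb C\setminus\Sigma)$.*

**Proof of Proposition 1.** Fix $z\notin\Sigma$. Put $\hat W=W+\Delta$, $B=A^{-1}$ and $\eta=n^{-\gamma/24}$. By (5), the second moment of $\beta_B$ is bounded in probability. With probability tending to one, $\|B\|\le n$, $\max_\alpha|d_\alpha|\le n$ and $\|\hat W^i\|\le n^2$.

Lemmas 1 and 2 give $c>0$, independent of $z$, such that with probability tending to one

$$\max_SN_\eta(L(B1_{S^c},\hat W))\le n^{1-c},\qquad|\ell_\eta(L(B,\hat W))-n\mathsf l_0(\beta_B)|\le n^{1-c}.\tag{7}$$

By interlacing, a change of rank $t$ alters $N_\eta$ by at most $t$. If both matrices have polynomial norm, it alters $\ell_\eta$ by at most $Ct\log n$.

*Upper bound.* By (4), $\det(z-J)/\det A$ is the determinant of $L(B,\hat W)$ with $\hat R$ added to its lower left block. Since $\log|\det|\le\ell_\eta$, equations (6) and (7) give $h_n(z)\le o(1)$.

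*Separating what the computation has seen.* Let $\mathcal X_0$ be the smallest real subspace that contains $\mathcal X$ and every $\hat W^a\mathcal X$, and for which $\mathbb C^r\otimes\mathcal X_0$ contains the range of $\hat R$. Let $\Pi_0$ be the orthogonal projection onto it. Put

$$W_{\rm in}=\Pi_0\hat W\Pi_0,\qquad Q=T(W_{\rm in})+\hat R .$$

These do not depend on $z$, and $Q$ has polynomial norm and rank at most $CM$. By (4),

$$g(z):=\det(I-BQ)=\frac{\det(z-P(W_{\rm in},D)-R)}{\det(z-P_0(D))}.$$

Also $|g|\le(1+\|B\|\|Q\|)^{CM}$. By (5), Lemma 5 applies with $\varepsilon_n=CM\log n/n$, outside an event of arbitrarily small probability. Since $\Sigma$ has zero area,

$$\int_\Omega\mathbb P\big(\log|g(z)|<-\varepsilon n\big)\,d^2z\to0.\tag{8}$$

*One good choice of weights.* Choose a real subspace $\mathcal Y\supset\mathcal X_0$ of dimension at most $CM$ with $B(\mathbb C^r\otimes\mathcal X_0)\subset\mathbb C^r\otimes\mathcal Y$. By (7), Lemma 3 applies to $\hat W$ with $k=\lceil2n^{1-c}+CM\rceil$. Note that $k\log n=o(n)$. Call the resulting weights $W_{\rm out}$, and let $L'=L(B,W_{\rm out})$.

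The matrix $L'$ differs from $L(B,\hat W)$ by rank $O(k)$, so $N_\eta(L')\le Ck$. Its singular values are at least $n^{-C}$, so

$$\ell_\eta(L')-\log|\det L'|\le CN_\eta(L')\log n=o(n).$$

Together with (7), this gives $\log|\det L'|\ge n\mathsf l_0(\beta_B)-o(n)$.

The choice of $\mathcal Y$ gives $T(W_{\rm out})BQ=0$. Thus $W'=W_{\rm in}+W_{\rm out}$ satisfies

$$I-B(T(W')+\hat R)=(I-BT(W_{\rm out}))(I-BQ).$$

Using (4) and (6),

$$\log|\det(z-P(W',D)-R)|\ge snU_{\nu_n}(z)+\log|g(z)|-o(n).\tag{9}$$

For every letter, $W'^a$ agrees with $\hat W^a$ on $\mathcal X$. Hence $W'-\hat W=\Pi^\perp(W'-\hat W)\Pi^\perp$. This difference has polynomial norm and rank at most a deterministic integer $m=O(k)$.

*From one choice to most choices.* For $n\times m$ matrices $U^i,V^i$, put

$$E^i=n^{-C_1}\Pi^\perp U^i(V^i)^\top\Pi^\perp,\qquad\chi(U,V)=\det(z-P(\hat W+E,D)-R).$$

By (4), $\chi$ is a polynomial in $N=2pnm$ variables. Its degree is at most $e=4prm$, because $T(E)$ is quadratic in $(U,V)$ and has rank at most $2prm$. At some complex point $\zeta$ with $\|\zeta\|_\infty\le n^C$, it equals the determinant in (9).

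Let $\|\chi\|$ be the supremum of $|\chi|$ on $[-1,1]^N$. Expansion in products of Chebyshev polynomials gives

$$|\chi(\zeta)|\le\big(2(N+1)(2\|\zeta\|_\infty+1)\big)^e\|\chi\|.$$

The Remez inequality of [7] states that $\|\chi\|\le(4N/\lambda)^e\sup_G|\chi|$ for any subset $G$ of the cube of relative volume $\lambda$. (For complex coefficients, apply it to real parts of unimodular multiples.) Draw $(U,V)$ uniformly from the cube, independently of everything else. With conditional probability at least $1-1/n$,

$$\log|\chi(U,V)|\ge\log|\chi(\zeta)|-Ck\log n .$$

By Lemma 4, $\chi(U,V)$ is the value of $\det(z-J)$ when the whole computation is run on $W+E$. That run has the same $\nu_n$, and its law is within $C/n$ of the original one. Now (8) and (9) give $\int_\Omega\mathbb P(h_n(z)<-\varepsilon)\,d^2z\to0$. □

### 4.1 Lemma 3 in a simple scenario

Suppose that no transposes occur, $\mathcal Y=0$ and every $B_\alpha=I$. An arbitrary perturbation of $T(W)$ of rank $k$ could raise the $k$ small singular values. The difficulty is that changing the weights only produces perturbations of the form $\sum_aC_a\otimes E^a$.

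Disconnect one neuron $\alpha$ from the others. Then add $ue_\alpha^\top$ to $W^a$ and $e_\alpha v^\top$ to $W^{a'}$, where $u_\alpha=v_\alpha=0$. Eliminating this neuron by a Schur complement produces the perturbation $C_aC_{a'}\otimes uv^\top$. Longer chains of spare neurons produce longer products of the $C_a$. By Burnside's theorem, these products span all matrices on each nonzero irreducible block. Appendix B extends this construction to transposes, arbitrary $B_\alpha$ and nonzero $\mathcal Y$.

## 5 Related works

The closest results on neural networks are the Free Independence Principle [28] and its non-Gaussian version in expectation [13, Theorem 8]. The spectrum in Corollary 3 was computed for independent gains in [1]. Rigorous circular laws with deterministic variance profiles appear in [2, 11]. For Gaussian weights and a fixed program, conditioning [6, 28] makes the weights independent of the activations up to a finite-rank term. That term still has to be controlled in a non-Hermitian problem. Lyapunov spectra [9] concern singular values of long products, which is a different question.

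For polynomials in independent matrices, Cook, Guionnet and Husson [10] proved convergence to the Brown measure for quadratic polynomials in complex Ginibre matrices. We understand that the preprint [17] treats arbitrary degree. We claim no priority for polynomials in the weights alone. Our contribution is that $D$, $\Delta$ and $R$ may be computed from those same weights.

Several ingredients are borrowed. Hermitization is Girko's method, as used in [27], and regularization by small noise goes back to Śniady [25]. Adding rows and columns to control small singular values is central to [23]. Linearization and the stability argument for the Dyson equation follow [16]. Burnside's theorem is applied to pencils in [20]. Our Lindeberg argument for a soft maximum follows [8]. Algebraicity and Hölder regularity of free polynomials were established in [24, 3].

## 6 Limitations of our results

The weights must have a density. The example in Theorem 3(b) uses exponentially high precision. We do not know whether the conclusion of Corollary 1 holds for random signs.

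Theorem 2 describes the bulk of the spectrum and gives no information on outliers, so it does not decide linear stability. It also does not cover exact equilibria that cannot be computed within the product budget, or block Jacobians that violate condition 5.

## 7 Conclusions

Under Setup 2, the bulk eigenvalues of a Jacobian are given by the free model in which the activations are independent of the weights. This remains true for non-Gaussian weights with a regular density, and for a number of products that is optimal up to a logarithm.

## A Proof of Lemmas 1 and 2

For real weights, the Hermitization of $L=L(B,W)$ has the form

$$H=\begin{pmatrix}0&L\\L^*&0\end{pmatrix}=\bigoplus_\alpha h(B_\alpha)+\sum_a\Gamma_a\otimes W^a .$$

Here $h$ is a real-affine map into the Hermitian $4r\times4r$ matrices, and $\Gamma_{a^*}=\Gamma_a^*$. We have $N_\eta(L)=\frac\eta2\operatorname{Im}\operatorname{Tr}(H-i\eta)^{-1}$. Put $\mathcal S[G]=\sum_a\Gamma_aG\Gamma_a^*$.

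We use the following standard fact ([22, Chapter 10] and [18]). Let $\beta$ be finitely supported and $\operatorname{Im}Z>0$. Then $G_\beta(Z)=(\mathrm{id}\otimes\tau)(\mathsf H-Z)^{-1}$ is the unique solution with positive imaginary part of

$$G=\int(h(B)-Z-\mathcal S[G])^{-1}\,d\beta(B).\tag{10}$$

### A.1 Proof of Lemma 1

Any classical coupling of two laws can be realized freely from the circular elements. The norm and rank inequalities for singular values then give

$$|\mathsf N_\eta(\beta)-\mathsf N_\eta(\beta')|\le C\varepsilon/\eta+C\,\mathbb P(\|B-B'\|>\varepsilon),\qquad\varepsilon\ge0.\tag{11}$$

In particular, $\mathsf N_\eta$ is weakly continuous.

*No kernel.* Let $\beta$ have finitely many atoms, with masses in $\frac1m\mathbb Z$. Realize each circular element as a normalized $m\times m$ matrix of free circular elements. Such matrices are free from the scalar matrices, so $\mathsf B$ can be realized as a scalar block diagonal matrix.

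Then $\mathsf L$ is an affine matrix pencil in free semicircular elements, and it is invertible at the origin. It is therefore full, meaning that it does not factor through a smaller size. A full pencil evaluated at free semicircular elements has zero kernel [21]. Hence $\mathsf N_\eta(\beta)\downarrow0$ as $\eta\downarrow0$. By (11) with $\varepsilon=0$, the same holds for every finitely supported law.

*A uniform power bound.* Let $\Psi(\eta,t)$ be the supremum of $\mathsf N_\eta(\beta)$ over finitely supported laws in $\{\|B\|\le t\}$. By Carathéodory's theorem, the integral in (10) at the solution is reproduced by a law with at most $32r^2+1$ of the atoms. By uniqueness, that law has the same solution. So it suffices to take the supremum over such laws, which form a compact family.

Dini's theorem gives $\Psi(\eta,t)\to0$ as $\eta\to0$. By (10) and the Tarski–Seidenberg theorem, $\Psi$ is semialgebraic. Thus $\sup\{\eta\le1:\Psi(\eta,t)\le1/t\}$ is a positive semialgebraic function of $t$. Such a function exceeds $t^{-1/\theta}$ for some $\theta>0$ and all large $t$ [5, Section 2.6]. Hence $\Psi(\eta,\eta^{-\theta})\le\eta^\theta$ for small $\eta$.

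By (11), this bound extends to all laws in the same ball. For general $\beta$, replace $B$ by zero where $\|B\|>\eta^{-\theta}$, and use (11) and Markov's inequality. Since also $\mathsf N_\eta\le2r$, this proves the bound on $\mathsf N_\eta$ for all $\eta$.

The other claims follow from

$$\mathsf l_\eta-\mathsf l_0=\int_0^\eta\mathsf N_t\frac{dt}t,\qquad\mathsf l_0=\int_1^\infty(2r-\mathsf N_t)\frac{dt}t-\int_0^1\mathsf N_t\frac{dt}t .$$

Dominated convergence applies because $2r-\mathsf N_t\le Ct^{-2}(1+\int\|B\|^2d\beta)$. □

### A.2 Proof of Lemma 2

Let $\eta\ge n^{-\gamma/24}$ and $\eta_1=\min(\eta,1)$. Put $F_B(W)=\frac1nN_\eta(L(B,W))-\mathsf N_\eta(\beta_B)$.

*Gaussian weights and fixed $B$.* Let $\mathbf G=(H-i\eta)^{-1}$. Let $G$ be its normalized partial trace over $\mathbb C^n$, and let $\bar G=\mathbb EG$. Integration by parts gives

$$\mathbb E\sum_a(\Gamma_a\otimes W^a)\mathbf G=-\mathbb E\,\mathcal S[G]\mathbf G-\frac1n\mathbb E\sum_a\Gamma_a\mathbf G^{\mathrm t}\Gamma_a\mathbf G .$$

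Here $\mathbf G^{\mathrm t}$ is the partial transpose in $\mathbb C^n$, which has norm at most $C/\eta$. The Gaussian Poincaré inequality gives $\mathbb E\|G-\bar G\|\le C/(n\eta^2)$. Inserting these facts into $(H-i\eta)\mathbf G=I$, we get

$$\|\bar G-G'\|\le\frac C{n\eta^3\eta_1},\qquad G'=\int(h(B)-i\eta-\mathcal S[\bar G])^{-1}d\beta_B .$$

The matrix $G'$ solves (10) exactly at $Z=i\eta+\mathcal S[\bar G-G']$, and $\operatorname{Im}Z\ge\eta/2$ for large $n$. So $G'=G_{\beta_B}(Z)$. The resolvent identity now gives $|\mathbb EF_B|\le C/(n\eta_1^5)$.

*Gaussian weights and all $B$.* The function $F_B$ is $C/\eta$-Lipschitz in $B$ for the operator norm. Take an $n^{-2}$-net $\mathcal N$ of the allowed $B$, with $\log|\mathcal N|\le Cn\log n$. The Hoffman–Wielandt inequality gives

$$|F_B(W+\Delta)-F_B(W)|\le C\eta^{-1}n^{-1/2}\max_i\|\Delta^i\|_F.\tag{12}$$

Gaussian concentration therefore yields

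$$\mathbb E\max_{\mathcal N}|F_B|\le\frac C{n\eta_1^5}+\frac C\eta\sqrt{\frac{\log n}n}.$$

*General weights.* With $\lambda=n^{\gamma/8}$, set

$$\Phi(W)=\frac1{\lambda n}\log\sum_{B\in\mathcal N}\sum_\pm e^{\pm\lambda nF_B(W)}.$$

This is within $C\log n/\lambda$ of $\max_{\mathcal N}|F_B|$. A single weight enters $H$ through a matrix of bounded rank and norm. So the first three derivatives of $nF_B$ in that weight are at most $C\eta_1^{-j}$, for $j=1,2,3$. Those of $\Phi$ are then at most $C\lambda^2/(n\eta_1^3)$.

Replace the weights by Gaussian ones, one at a time, and expand to second order. The remainder at an entry $w$ is at most $C\lambda^2|w|^{2+\gamma}/(n\eta_1^3)$. The total change in $\mathbb E\Phi$ is at most $C\lambda^2\eta_1^{-3}n^{-\gamma/2}\le Cn^{-\gamma/8}$. Using (12) again,

$$\mathbb E\sup_{B,\Delta}|F_B(W+\Delta)|\le Cn^{-\gamma/10},\qquad\text{uniformly in }\eta\ge n^{-\gamma/24}.$$

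Finally, $\partial_\eta\ell_\eta=N_\eta/\eta$, and likewise in the free model. At $\eta=n^3$, both $\ell_\eta/n$ and $\mathsf l_\eta$ equal $2r\log\eta+O(1/n)$ on the event $\max_i\|W^i\|_F\le n$. This event has probability tending to one. Integrating over $[n^{-\gamma/24},n^3]$ and applying Markov's inequality proves the lemma. □

## B Proof of Lemma 3

We first treat unrestricted perturbations of $T$. For $\epsilon=\pm1$, call a matrix $X$ *$\epsilon$-symmetric* if $X^\top=\epsilon X$.

**Lemma 6.** *Let $B,T$ be complex, possibly rectangular, matrices. Suppose $\left(\begin{smallmatrix}I&B\\T&I\end{smallmatrix}\right)$ has at most $k$ singular values below $\eta\le1/10$. Put $\Lambda=1+\|T\|$, and let $0<\delta\le\eta/(8\Lambda^4)$. There is $F$, of rank at most $k$ and norm at most $\delta\Lambda^2$, such that replacing $T$ by $T+F$ gives an inverse of norm at most $4/\delta$. If $B$ and $T$ are $\epsilon$-symmetric, then $F$ can be chosen $\epsilon$-symmetric.*

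*Proof.* Take $\epsilon=1$ in the unstructured case, and put

$$X=\begin{pmatrix}B&I\\\epsilon I&\epsilon T\end{pmatrix},\qquad K=\begin{pmatrix}0&-T\\0&I\end{pmatrix},\qquad K'=\begin{pmatrix}0&0\\-\epsilon T&I\end{pmatrix}.$$

The matrix $X$ has the same singular values as the given one. Let $U,V$ collect its left and right singular vectors for the values below $\eta$. Set $E=K'UV^*K$, which is supported in the lower right block.

In the structured case, $X$ is $\epsilon$-symmetric of even size. The Takagi or Youla decomposition then lets us choose $UV^*$ to be $\epsilon$-symmetric. Since $K'=K^\top$ in that case, $E$ is $\epsilon$-symmetric too.

Direct multiplication gives $\|(I-K)V\|\le\|XV\|\le\eta$ and $\|U^*(I-K')\|\le\|U^*X\|\le\eta$. Hence $\|U^*EV-I\|\le1/4$.

Write $X+\delta E$ in the singular bases of $X$. The block of small singular values has Hermitian part at least $3\delta/4$. The other diagonal block has inverse of norm at most $2/\eta$. The off-diagonal blocks have norm at most $\delta\Lambda^2$. So the Schur correction is at most $2\delta^2\Lambda^4/\eta\le\delta/4$, and block inversion gives the bound $4/\delta$. Let $F$ be the lower right block of $\epsilon\delta E$. □

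Suppose now that Lemma 3 is false. For each $j\ge3$, choose a counterexample with $C=j$. It has $k<n/j$, since otherwise $W'=0$ works. Fix a nonprincipal ultrafilter on the indices $j$. All statements below are meant along this ultrafilter.

We use the following terms for sequences.

- A matrix is *moderate* if its norm is at most $n^C$ for some $C$.
- It is *negligible* if its norm is at most $n^{-C}$ for every $C$. We write $\approx$ for equality up to a negligible error.
- It is *stable* if both it and its inverse are moderate.
- An integer or a set is *small* if its size is $O(k)$.

Moderate scalars modulo negligible ones form a field $\mathbb K$, Robinson's asymptotic field. It is algebraically closed, because a monic polynomial with moderate coefficients has moderate roots. A negligible change preserves stability.

We will construct a moderate $W'$ that kills $\mathcal Y$, differs from $W$ by small rank, and makes $I-BT(W')$ stable. Then $L(B,W')$ is stable, which contradicts the choice of the sequence.

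**Step 1: blocks that occur often.** For a small set $S$, let $\mathcal B(S)\subset M_r(\mathbb K)$ be the span of all sequences $B_\alpha$ with $\alpha\notin S$. Choose $S_0$ to minimize its dimension. Write $\mathcal B=\mathcal B(S_0)$ and $q_0=\dim\mathcal B$. Then $\mathcal B(S)=\mathcal B$ for every small $S\supset S_0$.

*Claim.* Let $b\in\mathcal B$, and let $S\supset S_0$ and $m$ be small. There are moderate $n\times m$ matrices $\mathbf x,\mathbf y$ whose columns are orthogonal to $\mathcal Y$ and supported on one small set disjoint from $S$, such that

$$\mathbf x^\top B\mathbf x\approx\mathbf y^\top B\mathbf y\approx0,\qquad\mathbf x^\top B\mathbf y\approx\mathbf y^\top B\mathbf x\approx b\otimes I_m.\tag{13}$$

Here $\mathbf x$ and $\mathbf y$ act on the factor $\mathbb C^n$.

To prove this, we may assume $q_0>0$. Choose successively $2(m+2k)$ disjoint $q_0$-tuples of indices outside $S$. Each time, maximize the volume spanned by the corresponding $B_\alpha$. Only a small set is ever excluded, so any sequence of these tuples has non-negligible volume and gives a basis of $\mathcal B$.

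Least squares on each tuple gives $\sum_\alpha\lambda_\alpha B_\alpha\approx b/2$ with moderate coefficients. The bounds are uniform over the tuples, as one sees by selecting the worst tuple for each $j$.

For the $t$-th tuple, put $u_t=\sum_\alpha\sqrt{\lambda_\alpha}\,e_\alpha$. The matrices with columns $u_{2t-1}+iu_{2t}$ and $u_{2t-1}-iu_{2t}$ satisfy (13), with $m+2k$ columns. Call them $\mathbf x$ and $\mathbf y$. Choose an isometry $Z:\mathbb C^m\to\mathbb C^{m+2k}$ such that $\mathbf xZ$ and $\bar{\mathbf y}Z$ are orthogonal to $\mathcal Y$. Then $\mathbf xZ$ and $\mathbf y\bar Z$ prove the claim.

**Step 2: triangular form.** Let $V=V'=\mathbb K^r$. Regard the $C_a$ as maps $V\to V'$, and a basis of $\mathcal B$ as maps $V'\to V$. Together with the two coordinate projections, they make $V\oplus V'$ a module over a free algebra.

A composition series gives bases in which all these maps are block triangular, with simple quotients $V_i\oplus V_i'$. The changes of basis are stable. The actual matrices $B_\alpha$ with $\alpha\notin S_0$ are then triangular up to a uniformly negligible error, again by selecting the worst $\alpha$.

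For a word $w=(a_0,b_1,a_1,\dots,b_l,a_l)$, where $l\ge0$ and the $b_t$ are basis elements of $\mathcal B$, put

$$C_w=C_{a_0}b_1C_{a_1}\cdots b_lC_{a_l},\qquad w^*=(a_l^*,b_l,\dots,b_1,a_0^*).$$

Fix a quotient with $V_i,V_i'\ne0$, and restrict all maps to it. Its *dual* is the simple module with generators $C_{a^*}^\top$ and $b^\top$. In the dual, $w$ acts as $C_{w^*}^\top$. There are two cases.

(I) The quotient and its dual are not isomorphic. By the density theorem for non-isomorphic simple modules, the pairs $(C_w,C_{w^*})$ span $\operatorname{Hom}(V_i,V_i')^2$.

(II) They are isomorphic, so $O'C_a=C_{a^*}^\top O$ and $Ob=b^\top O'$ for some invertible $O,O'$. Transposing shows that $(O'^\top,O^\top)$ is also an isomorphism. By Schur's lemma, $O'^\top=\epsilon O$ and $O^\top=\epsilon O'$, with $\epsilon=\pm1$. Change the basis of $V_i'$ by $O'$. Then $C_{a^*}=\epsilon C_a^\top$ and $b^\top=\epsilon b$, so $C_{w^*}=\epsilon C_w^\top$. By Burnside's theorem, the $C_w$ span $\operatorname{Hom}(V_i,V_i')$.

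Fix a finite set $\mathcal W$ of words whose pairs $(C_w,C_{w^*})$ span all such pairs in $M_r(\mathbb K)^2$.

**Step 3: spare neurons.** Put $k'=(2r+1)k$ and $m=r^3k'$. For each $w\in\mathcal W$ and $1\le t\le l$, use the claim to choose $\mathbf x_{w,t},\mathbf y_{w,t}$ for $b_t$. Choose them on disjoint sets for different $(w,t)$. Let $S$ be the union of these sets and $S_0$.

Put $\mathcal H=\mathbb R^{S^c}\cap\mathcal Y^\perp$. Let $B_{\mathcal H}$, $T_{\mathcal H}$ and $L_{\mathcal H}$ be the compressions of $B$, $T(W)$ and $L(B,W)$ to $\mathcal H$, in a real orthonormal basis.

The compression of $L(B,W)$ to $S^c$ has at most $k$ singular values below $n^{-2}$. Indeed, extend a vector $(x,y)$ on $S^c$ by $x_S=0$ and $y_S=-(T(W)x)_S$. This does not decrease its norm. Its image under $L(B1_{S^c},W)$ equals its image under the compression. Since $\mathcal H$ has codimension at most $k$ in $\mathbb R^{S^c}$, the matrix $L_{\mathcal H}$ has at most $k'$ singular values below $n^{-2}$. This count does not depend on $|S|$.

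In the bases of Step 2, $L_{\mathcal H}$ is block triangular up to a negligible error. Call its square diagonal blocks $L_i$.

A diagonal block of a block triangular matrix has no more singular values below a given level than the whole matrix does. To see this, take a subspace on which that block is small, and add all earlier coordinates. Impose that the earlier block rows vanish. The resulting subspace has at least the original dimension, and the whole matrix is small on it.

So each $L_i$ has at most $k'$ singular values below $\eta=n^{-c}$, for some constant $c$.

**Step 4: an effective perturbation.** Consider perturbations of $T_{\mathcal H}$ of the form

$$F=\sum_{w\in\mathcal W}\big(C_w\otimes Z_w+C_{w^*}\otimes Z_w^\top\big),\tag{14}$$

where the $Z_w$ are moderate complex matrices on $\mathcal H$. They preserve the triangular form. In case (II), the $i$-th blocks of $B_{\mathcal H}$, $T_{\mathcal H}$ and $F$ are $\epsilon$-symmetric. Both statements hold up to negligible errors, which we discard.

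Let $F_i$ be a moderate target for the $i$-th block, of rank at most $k'$, and $\epsilon$-symmetric in case (II). Write $F_i=\sum_{u,v}e_{uv}\otimes F_{uv}$ with matrix units $e_{uv}$. By Step 2, the pairs $(C_w,C_{w^*})$ on this block have a combination equal to $(e_{uv},0)$ in case (I). In case (II), they have one equal to $\frac12(e_{uv},\epsilon e_{vu})$. Hence $F_i$ is the $i$-th block of some perturbation (14), with

$$\operatorname{rank}Z_w\le r^2k',\qquad\|Z_w\|\le n^C\|F_i\|.$$

Here $C$ does not depend on $F_i$.

If $V_i$ or $V_i'$ is zero, then $L_i=I$. Apply Lemma 6, with threshold $\eta/2$, to the remaining blocks in turn. There are at most $r$ of them. Take successive values of $\delta$ to be sufficiently high powers of $1/n$. The total perturbation then has norm below $\eta/2$, and each step preserves the stability of the blocks already treated.

We obtain $F$ of the form (14), with $\operatorname{rank}Z_w\le m$, such that $I-B_{\mathcal H}(T_{\mathcal H}+F)$ is stable.

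**Step 5: realization by weights.** Factor $Z_w=\mathbf y_{w,0}\mathbf x_{w,l+1}^\top$, using moderate $n\times m$ matrices with columns in $\mathbb C\otimes\mathcal H$. Start from the weights $\Pi_{\mathcal H}W^a\Pi_{\mathcal H}$. For every $w$ and $0\le t\le l$, add $\mathbf y_{w,t}\mathbf x_{w,t+1}^\top$ to the matrix of the letter $a_t$. This adds its transpose to the matrix of $a_t^*$. Call the result $W'$. It is moderate, kills $\mathcal Y$, and differs from $W$ by small rank.

Split $T(W')$ into blocks $T_{00},T_{01},T_{10},T_{11}$, and $B$ into $B_0,B_1$, where $0$ stands for $S^c$ and $1$ for $S$. Consider a product of added terms joined by $B_1$. By (13) and the disjointness of the supports, it is negligible unless it follows a single word in a single direction.

So a fixed power of $B_1T_{11}$ is negligible, and $I-B_1T_{11}$ is stable. Summing over the complete traversals of the words gives

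$$T_{00}+T_{01}(I-B_1T_{11})^{-1}B_1T_{10}\approx T_{\mathcal H}+F,$$

where the right side is extended by zero.

The Schur complement of $I-BT(W')$ is therefore $I-B_0(T_{\mathcal H}+F)$, up to a negligible error. With respect to $\mathcal H$ and its orthogonal complement in $\mathbb R^{S^c}$, this matrix is block triangular. Its diagonal blocks are $I-B_{\mathcal H}(T_{\mathcal H}+F)$ and $I$. Both are stable, so $I-BT(W')$ is stable. □

## C Proof of Lemmas 4 and 5

### C.1 Proof of Lemma 4

The perturbation and its transpose kill every $x^m$. By induction on $m$, the computation asks the same questions and receives the same answers. In particular, $\Pi^\perp$ is unchanged. So the Borel map $\Theta:W\mapsto\tilde W$ is a bijection, whose inverse is obtained from $-Z$.

The map $\Theta$ preserves Lebesgue measure. More generally, consider a procedure on a finite-dimensional affine space that adaptively evaluates $M$ affine maps. It then translates by a vector that depends only on the answers and changes none of them. For $M=0$, this is a fixed translation. For $M>0$, the procedure preserves each fiber of its first map, and acts there as a procedure with $M-1$ evaluations. Induction and Fubini's theorem show that it preserves Lebesgue measure.

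Let $\boldsymbol\rho$ be the joint density of the $pn^2$ normalized entries, and put $\varepsilon=n^{-(\kappa+3)/\gamma}$. Convolve each factor with $\frac1{2\varepsilon}e^{-|x|/\varepsilon}$ to obtain $\boldsymbol\rho_\varepsilon$. Condition 1 gives $\|\boldsymbol\rho-\boldsymbol\rho_\varepsilon\|_1\le p/n$.

The function $\log\boldsymbol\rho_\varepsilon$ is $1/\varepsilon$-Lipschitz for the $\ell^1$ norm. The map $\Theta$ moves the normalized entries by at most $pn^{5-C_1}=p\varepsilon/n$ in that norm. Since $\Theta$ preserves Lebesgue measure,

$$\|\boldsymbol\rho\circ\Theta^{-1}-\boldsymbol\rho\|_1\le2p/n+(e^{p/n}-1).\qquad\square$$

### C.2 Proof of Lemma 5

The functions $v_n=\frac1n\log|g_n|$ are subharmonic off $\Sigma$, and locally bounded above by $o(1)$. We apply the compactness theorem for subharmonic functions [19, Theorem 4.1.9]. Along a further subsequence of any subsequence, on each component of $\mathbb C\setminus\Sigma$, they converge either in $L^1_{\rm loc}$ to a subharmonic $v\le0$, or locally uniformly to $-\infty$. We must show that the limit is zero.

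By Jensen's formula, the mean of $v_n$ on $|z|=t$ is at least

$$-\frac1n\sum_{p_n(\lambda)=0}\log^+\frac{|\lambda|}t\ \ge\ -\frac K{t^2}.\tag{15}$$

Let $\mathcal A_t=\{t\le|z|\le2t\}$.

If $\Sigma$ is compact and $t$ is large, the left side of (15) is zero, so $\int_{\mathcal A_t}v_n\ge0$. This excludes the limit $-\infty$ and forces $v=0$ almost everywhere on $\mathcal A_t$. The maximum principle gives $v=0$ on the connected set $\mathbb C\setminus\Sigma$.

If $\Sigma=\mathbb R$, the hypothesis gives $\int_{\mathcal A_t}v_n^+\to0$. By (15), $\liminf\int_Gv_n\ge-3\pi K$ for every compact $G\subset\mathcal A_t$. This again excludes the limit $-\infty$.

Suppose that $v\not\equiv0$ in the upper half-plane. Then $v<0$ there. Apply the maximum principle on the region $\frac12<\big|\frac{z-i}{z+i}\big|<1$. For some $c>0$, it gives

$$v(z)\le c\log\Big|\frac{z-i}{z+i}\Big|\le-\frac{2c\operatorname{Im}z}{|z+i|^2}.$$

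The integral of $v$ over $G=\mathcal A_t\cap\{\operatorname{Im}z\ge t/2\}$ is then at most $-c't$, with $c'>0$. This is a contradiction for large $t$. The lower half-plane is treated in the same way. □

## D Proof of Theorem 3

For distinct $\zeta_1,\dots,\zeta_N$, put $v_j=\zeta_j^N/\prod_{l\ne j}(\zeta_j-\zeta_l)$. Partial fractions give

$$\det\big(z-\operatorname{diag}\zeta+\mathbf 1v^\top\big)=\prod_l(z-\zeta_l)\Big(1+\sum_j\frac{v_j}{z-\zeta_j}\Big)=z^N.\tag{16}$$

**Part (c).** Take $P=D_1+iD_2$, with the $n$-th roots of unity on the diagonal. Then $v_j=\zeta_j/n$, so $R=-\mathbf 1v^\top$ has rank one and norm one. By (16), $J$ is nilpotent, while $\mu_{P,\nu_n}$ lives on the unit circle.

**Parts (a) and (b).** In both cases the computation can learn all of $W$. In (a), it multiplies by the coordinate vectors. In (b), it multiplies by $(2^\alpha)_{\alpha\le n}$. Take

$$X=\frac{W+W^\top}{\sqrt2},\qquad Y=\begin{pmatrix}X&-I\\I&0\end{pmatrix},\qquad P=Y\oplus iY.$$

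Condition 5 holds with $\Sigma=\{\pm1,\pm i\}$. An eigenvalue $2\cos\vartheta$ of $X$ gives the eigenvalues $e^{\pm i\vartheta}$ of $Y$. The free model of $X$ has spectrum $[-2,2]$, so the Brown measure lives on the unit circle.

Diagonalizing $X$ splits $P$ into $2\times2$ blocks. Those with $\vartheta\in[\pi/6,5\pi/6]$ can be diagonalized with bounded condition number. Call their eigenvalues *good*.

Let $N=\lceil\log^2n\rceil$, and consider the arcs of length $1/N$ centered at the $N$-th roots of unity $\omega^j$. For one of the summands $Y$ and $iY$, each arc corresponds to an interval in $[-\sqrt3,\sqrt3]$ of length at least $1/N$. The semicircle density is at least $1/(2\pi)$ there. By the local semicircle law [4], with probability tending to one, the eigenvalue counts of $X$ in all intervals match the semicircle law up to $n^{1/2}$. So each arc contains at least $n/(10N)$ good eigenvalues.

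Form $\lfloor n/(10N)\rfloor$ disjoint groups, each with one good eigenvalue $\zeta_j$ from every arc. If $j$ and $l$ are at cyclic distance $t$, then $|\omega^j-\omega^l|\ge4t/N$. Hence

$$|\zeta_j-\zeta_l|\ge\Big(1-\frac1{4t}\Big)|\omega^j-\omega^l|.$$

We have $\prod_{l\ne j}|\omega^j-\omega^l|=N$ and $(1-\frac1{4t})^2\ge\frac t{t+1}$. It follows that $|v_j|\le1$.

Apply (16) to each group, and transform back to the original basis. This gives a matrix $R$ of rank at most $n/(10N)$ and norm $O(N)$. Zero is an eigenvalue of $P+R$ of algebraic multiplicity at least $n/10-N$. Thus $\mu_J(\{0\})\ge1/41$ with probability tending to one, and (3) fails. □
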